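# A Quasi-Polynomial Margin Bound via Geometric Complexity for Data from Unknown Lipschitz Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric complexity of a network is the mean squared norm of its Jacobian. Munn, Dherin and Gonzalvo proposed that, together with a Poincaré inequality for the data, it controls generalization regardless of architecture. We study this question for data in $\mathbb R^d$ obtained by applying an unknown Lipschitz map to a Gaussian vector of any dimension and adding Gaussian noise. We show that quasi-polynomially many samples suffice to compete with every large-margin network of bounded geometric complexity, and that quasi-polynomially many are necessary.

The main step is that the data distribution itself can be learned in total variation. At signal-to-noise ratio $\kappa$ and constant accuracy, this takes at most $\exp(C\kappa\log^4 d)$ and at least $\exp(c\kappa\log^2 d)$ samples, for $1\le\kappa\le d^{1/25}$. The upper bound rests on a property of all measures that satisfy a Poincaré inequality: after sufficient Gaussian smoothing, they are determined in total variation by their moments of order $O(\log d)$.

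## 1 Introduction

A long-standing aim of learning theory is to explain generalization through properties of the function that a network computes, without counting its parameters. The size of the input Jacobian is a natural candidate. It tracks test error in experiments [22], and many common training practices reduce it [10].

Munn, Dherin and Gonzalvo [20] proposed a margin bound in terms of this quantity, the geometric complexity, assuming only that the data satisfy a Poincaré inequality. Such a bound cannot hold uniformly over networks. Take Gaussian inputs in dimension $d\ge3$ and random labels. A sum of narrow bumps at the sample points fits the labels with any prescribed margin, while its geometric complexity and its mean tend to zero with the width of the bumps. This phenomenon is well known [21].

The underlying question remains. Suppose that some network of small geometric complexity classifies the data with a large margin, and that neither its architecture nor the data distribution is known. How many samples are needed to predict as well as it does?

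We answer this question for the distributions of the form

$$x=g(z)+\sigma\xi ,\tag{1}$$

and for their mixtures. Here $z$ and $\xi$ are independent standard Gaussian vectors, and $g$ is an arbitrary Lipschitz map. This is the model behind variational autoencoders, and Lipschitz images of Gaussians are a standard reason to expect functional inequalities in real data [5]. These distributions can be very far from log-concave.

### 1.1 Contributions

- Theorem 1.1 is a multiclass margin bound in terms of the margin-normalized geometric complexity. It does not depend on the architecture of the classifier, the architecture of the generator, or the latent dimension.
- Theorem 1.2 shows that the distributions (1) can be learned in total variation from quasi-polynomially many samples. To our knowledge, earlier bounds that restrict neither the latent dimension nor the architecture are exponential in $d$.
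- Theorem 1.3 shows that both results are optimal up to a factor $\log^2d$ in the exponent. In particular, polynomially many samples do not suffice.
- Theorem 4.2, our main tool, is a moment comparison theorem that assumes only a Poincaré inequality.

For $\rho\ge\sigma^2>0$, let $\mathcal G(d,\rho,\sigma)$ be the set of laws (1) in which $g:\mathbb R^n\to\mathbb R^d$ is $\sqrt\rho$-Lipschitz, $n$ is arbitrary, and $\|\mathbb Eg(z)\|\le\sqrt{\rho d}$. Let $\mathcal G_M(d,\rho,\sigma)$ be the set of mixtures of at most $M$ such laws. We write $\mathrm{GC}(f,\mu)=\mathbb E_\mu\|\nabla f\|_F^2$, and $\mathcal R_\gamma(f)$ for the probability that $f$ has margin at most $\gamma$. Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

**Theorem 1.1.** *Let $a,\gamma>0$, $\varepsilon\in(0,1/2]$ and $k\ge2$. Put*

$$\kappa=\frac{\rho}{\sigma^2}+\frac{\rho a}{\varepsilon\gamma^2},\qquad \mathcal C=M\exp\Big(C\kappa\log^4\frac{dk\kappa}{\varepsilon}\Big).$$

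*There is a set $\mathcal H$ of at most $e^{\mathcal C}$ classifiers, depending only on these parameters, with the following property. Let $(x,y)$ have any law on $\mathbb R^d\times\{1,\dots,k\}$ whose input marginal $\mu$ lies in $\mathcal G_M(d,\rho,\sigma)$. Let $\hat h$ minimize the training error over $\mathcal H$ on $m$ i.i.d. examples. Then, with probability at least $1-\delta$, every network $f:\mathbb R^d\to\mathbb R^k$ with $\mathrm{GC}(f,\mu)\le a$ satisfies*

$$\mathbb P[\hat h(x)\ne y]\le\mathcal R_\gamma(f)+\varepsilon+\sqrt{\frac{2\big(\mathcal C+\log(2/\delta)\big)}{m}} .$$

**Theorem 1.2.** *Let $\kappa=\rho/\sigma^2\ge1$ and $\eta\in(0,1/2]$. The covering number of $\mathcal G(d,\rho,\sigma)$ in total variation satisfies*

$$\log\mathcal N\big(\mathcal G(d,\rho,\sigma),\eta,\mathrm{TV}\big)\le\exp\Big(C\kappa\log^4\frac{d\kappa}{\eta}\Big).$$

*Consequently, an unknown member of this class can be estimated to total variation error $\eta$, with probability $1-\delta$, from $\exp(C\kappa\log^4(d\kappa/\eta))\log(2/\delta)$ samples.*

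**Theorem 1.3.** *Let $d$ be sufficiently large, let $1\le\kappa=\rho/\sigma^2\le d^{1/25}$, and let $m\le\exp(c\kappa\log^2d)$. For every learning rule using $m$ examples, there is a problem with two equally likely classes, each having law in $\mathcal G(d,\rho,\sigma)$, such that:*

1. *some network $f$ has $\mathcal R_1(f)\le0.01$ and $\rho\,\mathrm{GC}(f,\mu)\le0.01$;*
2. *the expected error of the rule is at least $0.49$.*

## 2 Related Work

**Margin bounds and Jacobian-based complexity.** The spectrally normalized bound of Bartlett, Foster and Telgarsky [2] depends on the weights of every layer. The bounds of Bubeck and Sellke [5] exploit concentration of the data, but depend on the number of parameters. Bounds for all Lipschitz classifiers [28] are free of architecture, but exponential in the dimension. From [20] we take the question, and the plan of using the Poincaré inequality to bound a covering number. We do not use its theorems.

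**Learning regular functions in high dimension.** Under the Gaussian measure, functions of bounded surface area or Dirichlet energy are close to polynomials of bounded degree and are therefore learnable [15]. Bizeul and Klartag [3] study Lipschitz regression under log-concave measures. Recent work gives the Gaussian approximation rate for strongly log-concave measures [30], and robust learning algorithms for Gaussian data [17]. These results approximate the target by a polynomial in $x$ and require log-concavity. We use polynomials only after conditioning on a noisy copy of the unobserved latent variable.

**Learning generative models and smoothed distributions.** Known nonparametric rates for generators deteriorate exponentially with the latent dimension, unless further structure is imposed [7, 27]. Gaussian smoothing gives nearly parametric rates for very general classes, but with prefactors at least exponential in $d$ [12, 25]. Classical moment comparisons for Gaussian mixtures [29] need a number of moments that grows polynomially with the radius of the mixing measure. That radius is of order $\sqrt d$ here.

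**Sources of the techniques.** Iterating the Poincaré inequality on centered derivatives is a known device [13, 19]. Related higher-order expansions appear in recent proofs of the Kannan–Lovász–Simonovits conjecture [4, 18]. Score matching is due to Hyvärinen [14], and its connection with functional inequalities is developed in [16]. Our reduction of the latent dimension uses the random embedding of Ghazi, Kamath and Raghavendra [11]. We analyze it by hypercontractivity, following the sampling argument of Regev and Klartag [24].

## 3 Background and Notation

### 3.1 Preliminaries

We use three standard facts about a standard Gaussian vector $w$ and a vector-valued function $F$; see [1, 23].

**(G1) Hermite expansion.** A square-integrable $F$ is an orthogonal sum of polynomials $F_j$ of degree $j$, and $\mathbb E\|\nabla F\|_F^2=\sum_jj\,\mathbb E\|F_j\|^2$. With $w'$ an independent copy of $w$, the operator
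$$U_rF(w)=\mathbb E_{w'}F\big(rw+\sqrt{1-r^2}\,w'\big),\qquad 0\le r<1,$$
multiplies $F_j$ by $r^j$. If $\|F\|\le1$ everywhere, then $U_rF$ is $r/\sqrt{1-r^2}$-Lipschitz.

**(G2) Hypercontractivity.** If $w,\tilde w$ are $r$-correlated standard Gaussian vectors and $F$ is scalar, then $\mathbb E[F(w)F(\tilde w)]\le\|F\|_{L^{1+|r|}}^2$.

**(G3) Concentration.** If $F$ is scalar and $L$-Lipschitz, then $\mathbb P[F-\mathbb EF\ge t]\le e^{-t^2/2L^2}$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. We identify a measure with its density, and $\mathrm{TV}(\mu,\mu')=\frac12\int|\mu-\mu'|$. The *score* of $\mu$ is $\nabla\log\mu$. The moments of order at most $q$ of a random vector $X$ are the numbers $\mathbb EX^\beta$ for multi-indices $|\beta|\le q$.

### 3.2 The Poincaré Inequality

**Definition 3.1.** A probability measure $\lambda$ on $\mathbb R^d$ satisfies $\mathrm{PI}(\rho)$ if $\mathrm{Var}_\lambda(u)\le\rho\,\mathbb E_\lambda\|\nabla u\|^2$ for all smooth $u\in L^2(\lambda)$.

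For measures with a positive smooth density, the inequality extends to locally Lipschitz functions. We use the following facts [1].

- The law $\mathsf N(0,\sigma^2I)$ satisfies $\mathrm{PI}(\sigma^2)$.
- An $L$-Lipschitz map multiplies the constant by at most $L^2$.
- The constants add under convolution.
- If $X\sim\lambda$ and $\lambda$ satisfies $\mathrm{PI}(\rho)$, then $\mathbb E\|X-\mathbb EX\|^2\le\rho d$, and $\|X_i-\mathbb EX_i\|_{L^p}\le Cp\sqrt\rho$ for all $p\ge1$.

#### 3.2.1 Poincaré and Generative Models

Every member of $\mathcal G(d,\rho,\sigma)$ satisfies $\mathrm{PI}(2\rho)$. The model also covers latent variables that are uniform on a cube or strongly log-concave, since these are Lipschitz images of Gaussians [6]. Mixtures of Gaussian latent variables lead to the class $\mathcal G_M$.

The bound on the mean is only a normalization. Allowing means of norm $R$ requires an additional net of translations, which adds $Cd\log(2+R/(\sigma\eta))$ to the logarithm of the covering number.

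### 3.3 Geometric Complexity

By a *network* we mean any locally Lipschitz map $f:\mathbb R^d\to\mathbb R^k$.

**Definition 3.2** ([10, 20])**.** The geometric complexity of $f$ with respect to an absolutely continuous measure $\mu$ is $\mathrm{GC}(f,\mu)=\mathbb E_\mu\|\nabla f\|_F^2$.

The margin operator is $\mathcal M(v,y)=v_y-\max_{i\ne y}v_i$. It is $\sqrt2$-Lipschitz in $v$. The margin risk is $\mathcal R_\gamma(f)=\mathbb P[\mathcal M(f(x),y)\le\gamma]$.

### 3.4 Covering Numbers

For a set $\mathcal A$ of probability measures, $\mathcal N(\mathcal A,\eta,\mathrm{TV})$ is the least number of total variation balls of radius $\eta$ that cover $\mathcal A$. The centers can be moved into $\mathcal A$ at the cost of doubling the radius. A ball of radius $R$ in a normed space of dimension $\Delta$ has an $\eta$-net of size at most $(1+2R/\eta)^\Delta$.

Given $N$ candidate densities and $m$ samples from $\mu$, the minimum distance estimator [9] has total variation error at most

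$$3\min_{i\le N}\mathrm{TV}(\mu_i,\mu)+C\sqrt{\log(2N/\delta)/m}$$

with probability $1-\delta$. The second assertion of Theorem 1.2 therefore follows from the first.

## 4 Main Results

One could try to cover $\mathcal G(d,\rho,\sigma)$ by approximating $g$ to within the noise level. In general this requires polynomials of degree at least of order $d$, and gives an exponential bound. Instead we describe only the local moments of $g$.

**Step 1.** When the noise variance exceeds the Poincaré constant by a logarithmic factor, a smoothed law is determined by its moments of logarithmic order.

**Step 2.** Conditioning on a slightly noisy copy of $z$ reduces any noise level to this case. The conditional moments are nearly polynomials in the noisy copy, which gives Theorem 1.2.

**Step 3.** The confident predictions of a network of small geometric complexity can be appended to the data as extra outputs of a Lipschitz generator. This gives Theorem 1.1.

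### 4.1 The case of large noise

The Poincaré inequality enters through the following lemma.

**Lemma 4.1.** *Let $q\ge1$ be an integer, and let $\lambda$ satisfy $\mathrm{PI}(\rho)$ with $5(q+1)\rho\le1$. Let $s$ be the score of $\mu=\lambda*\mathsf N(0,I_d)$. Let $p$ be its coordinatewise projection in $L^2(\mu)$ onto the polynomials of degree at most $q$. Then*

$$\mathbb E_\mu\|s-p\|^2\le d\,4^{-q}.$$

*Proof.* For $h\in L^2(\mu)$, put $\tilde h(x)=\mathbb Eh(x+\xi)$. For $\lambda$-almost every $x$, the function $h(x+\cdot)$ is square-integrable for the Gaussian measure. It follows that $\tilde h$ is smooth on $\mathbb R^d$. For such $x$, the Hermite coefficients of $h(x+\cdot)$ are the tensors $\nabla^j\tilde h(x)$. Parseval's identity gives

$$\langle h,h'\rangle_{L^2(\mu)}=\sum_{j\ge0}\frac1{j!}\,\mathbb E_\lambda\langle\nabla^j\tilde h,\nabla^j\tilde h'\rangle .\tag{2}$$

The map $h\mapsto\tilde h$ is a bijection on the polynomials of degree at most any given number.

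Suppose that $h$ is orthogonal to all polynomials of degree at most $q$. Write $u=\tilde h$ and $e_j=\mathbb E_\lambda\|\nabla^ju\|_F^2/j!$, so that $\sum_je_j=\|h\|_{L^2(\mu)}^2$. We claim that

$$\sum_{j<r}e_j\le\frac{e_r}{4}\qquad\text{for }1\le r\le q+1.\tag{3}$$

Let $v$ be the polynomial of degree less than $r$ such that $\mathbb E_\lambda\nabla^jv=\mathbb E_\lambda\nabla^ju$ for all $j<r$. It is found by choosing its homogeneous parts in decreasing order of degree. Every entry of $\nabla^j(u-v)$ has mean zero for $j<r$, and $\nabla^rv=0$. Applying the Poincaré inequality $r-j$ times gives

$$\frac1{j!}\mathbb E_\lambda\|\nabla^j(u-v)\|_F^2\le\rho^{r-j}\frac{r!}{j!}\,e_r\le(\rho r)^{r-j}e_r\le5^{-(r-j)}e_r .$$

Let $\langle\cdot,\cdot\rangle_{<r}$ denote the sum of the terms with $j<r$ on the right of (2). Summing the last display gives $\|u-v\|_{<r}^2\le e_r/4$. The orthogonality of $h$ gives $\langle u,v\rangle_{<r}=0$, because the terms with $j\ge r$ vanish. Hence $\|u\|_{<r}^2\le\|u-v\|_{<r}^2$, which proves (3).

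Applying (3) for $r=2,\dots,q+1$ yields

$$e_1\le4^{-q}e_{q+1}\le4^{-q}\|h\|_{L^2(\mu)}^2 .$$

For $X\sim\lambda$ we have $s(X+\xi)=-\mathbb E[\xi\mid X+\xi]$. Taking $h=s_i-p_i$, we obtain

$$\|h\|_{L^2(\mu)}^2=\langle s_i,h\rangle_{L^2(\mu)}=-\mathbb E[\xi_ih(X+\xi)]=-\mathbb E_\lambda\partial_iu\le\sqrt{e_1}\le2^{-q}\|h\|_{L^2(\mu)} .$$

Thus $\|s_i-p_i\|_{L^2(\mu)}^2\le4^{-q}$, and we sum over $i$. ∎

Since $\mathbb E[X\mid X+\xi=y]=y+s(y)$, the lemma says that polynomials of logarithmic degree are essentially optimal denoisers in this regime. In the terminology of [26], the low-degree minimum mean squared error matches the true one.

**Theorem 4.2.** *Let $q\ge1$ be an integer, let $\lambda,\lambda'$ satisfy $\mathrm{PI}(\rho)$ on $\mathbb R^d$, and let $\sigma^2\ge5(q+1)\rho$. If their moments of order at most $2q$ agree, then*

$$\mathrm{TV}\big(\lambda*\mathsf N(0,\sigma^2I),\ \lambda'*\mathsf N(0,\sigma^2I)\big)\le10\,d^{1/4}2^{-q/2}.$$

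*More generally, normalize $\sigma=1$. Suppose that both measures have $\mathbb E\|X\|^2\le b^2$, where $b\ge\max(2,d,q)$. Then the conclusion holds whenever these moments differ by at most $b^{-C_1q}$, where $C_1$ is a universal constant.*

*Proof.* By scaling, it suffices to prove the second statement. Put $\alpha=\sqrt{2d}\,2^{-q}$. The claimed bound exceeds $8\sqrt\alpha$, so we may assume that $\alpha<1/64$. Let $\mu,\mu'$ be the smoothed laws, $s,s'$ their scores, and $p,p'$ the projections from Lemma 4.1.

*One polynomial approximates both scores.* For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients. We have $\|p_i\|_{L^2(\mu)}\le\|s_i\|_{L^2(\mu)}\le1$. Averaging over $\lambda$ therefore gives a point $x$ with

$$\|x\|^2/b^2+\mathbb E\,p_i(x+\xi)^2\le2 .$$

Thus $p_i(x+\cdot)$ is a combination of at most $(d+1)^q$ orthonormal Hermite polynomials, with coefficients bounded by $\sqrt2$. Each of these has $|\cdot|_1\le q^q$. Translating back multiplies $|\cdot|_1$ by at most $(1+\sqrt2b)^q$. Hence $|p_i|_1\le b^{Cq}$, and likewise $|p_i'|_1\le b^{Cq}$.

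For a polynomial vector field $P$, integration by parts gives

$$J_\mu(P):=\mathbb E_\mu\big[\|P\|^2+2\operatorname{div}P\big]=\mathbb E_\mu\|s-P\|^2-\mathbb E_\mu\|s\|^2 .$$

For $P\in\{p,p'\}$, averaging over $\xi$ expresses $J_\mu(P)$ as the $\lambda$-expectation of a polynomial of degree at most $2q$ with $|\cdot|_1\le b^{Cq}$. The same polynomial represents $J_{\mu'}(P)$ under $\lambda'$. So $|J_\mu(P)-J_{\mu'}(P)|\le b^{(C-C_1)q}$.

Since $J_\mu(p)\le J_\mu(p')$, we obtain, for $C_1$ large enough,

$$\mathbb E_{\mu'}\|s'-p\|^2-\mathbb E_{\mu'}\|s'-p'\|^2=J_{\mu'}(p)-J_{\mu'}(p')\le2b^{(C-C_1)q}\le d4^{-q}.$$

Together with Lemma 4.1, this gives

$$\mathbb E_\mu\|s-p\|^2\le\alpha^2,\qquad\mathbb E_{\mu'}\|s'-p\|^2\le\alpha^2.\tag{4}$$

*The distance is either small or large.* We show that

$$\mathrm{TV}(\mu,\mu')\le\tfrac12\quad\Longrightarrow\quad\mathrm{TV}(\mu,\mu')\le4\sqrt\alpha.\tag{5}$$

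Let $\ell=\log(\mu'/\mu)$, and let $\phi$ be $\ell$ clipped to $[-1,1]$. On the set $\{|\ell|<1\}$ we have $\nabla\phi=s'-s$, and the two densities are within a factor $e$ of each other. Off this set, $\nabla\phi=0$ almost everywhere. By (4), the expectation of $\|\nabla\phi\|^2$ is at most $2(1+e)\alpha^2$ under either measure.

Both measures satisfy $\mathrm{PI}(2)$, so $\phi$ has variance at most $16\alpha^2$ under either one. By Chebyshev's inequality, the sets

$$E=\{|\phi-\mathbb E_\mu\phi|\le\sqrt\alpha\},\qquad E'=\{|\phi-\mathbb E_{\mu'}\phi|\le\sqrt\alpha\}$$

satisfy $\mu(E),\mu'(E')\ge1-16\alpha>3/4$.

If $\mathrm{TV}(\mu,\mu')\le1/2$, then $\mu(E')>1/4$, so $E$ and $E'$ intersect. The oscillation of $\phi$ on $E\cup E'$ is then at most $4\sqrt\alpha$. Hence either $\phi\ge-2\sqrt\alpha$ throughout this union, or $\phi\le2\sqrt\alpha$ throughout it. In the first case $\mu'\ge(1-2\sqrt\alpha)\mu$ on $E$, and

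$$\mathrm{TV}(\mu,\mu')=\int(\mu-\mu')_+\le2\sqrt\alpha+16\alpha\le4\sqrt\alpha .$$

The second case is symmetric. This proves (5).

*Continuity excludes a large distance.* Let $X\sim\lambda$ and $X'\sim\lambda'$. For $t\in[0,1]$, let $\Delta(t)$ be the total variation distance between the laws of $tX+\xi$ and $tX'+\xi$. The laws of $tX$ and $tX'$ satisfy all the hypotheses. By (5), $\Delta(t)$ never lies in the nonempty interval $(4\sqrt\alpha,1/2]$.

The function $\Delta$ is continuous, because $\mathrm{TV}(\mathsf N(x,I),\mathsf N(x',I))\le\|x-x'\|$. Since $\Delta(0)=0$, we conclude that $\Delta(1)\le4\sqrt\alpha$. ∎

**Corollary 4.3.** *Let $\eta\in(0,1/2]$ and $\sigma^2\ge C\rho\log(d/\eta)$. Let $\mathcal A$ consist of all laws $\lambda*\mathsf N(0,\sigma^2I)$, where $\lambda$ satisfies $\mathrm{PI}(\rho)$ and has mean of norm at most $\sigma\sqrt d$. Then*

$$\log\mathcal N(\mathcal A,\eta,\mathrm{TV})\le\exp\big(C\log^2(d/\eta)\big).$$

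*Proof.* Normalize $\sigma=1$. Take $q=O(\log(d/\eta))$ such that the bound of Theorem 4.2 is at most $\eta$, and put $b=\max(2d,q)$. The vectors of moments of order at most $2q$ lie in a cube of side $b^{Cq}$ and dimension at most $(d+1)^{2q}$. Divide it into cells of side $b^{-C_1q}$, and keep one measure for each occupied cell. ∎

### 4.2 The case of small noise

Return to the model (1) with $\sigma=1$ and $\rho=\kappa$. Write

$$z=\sqrt{1-t}\,w+\sqrt t\,w',\qquad t=\frac1{5\kappa(q+1)},\tag{6}$$

with $w,w'$ independent standard Gaussian vectors. Given $w$, the law of $g(z)$ satisfies $\mathrm{PI}(\kappa t)$, so Theorem 4.2 applies to it. Its moments are the functions $U_{\sqrt{1-t}}(g^\beta)$ evaluated at $w$. By (G1), their Hermite components decay exponentially with the degree, so they are very close to polynomials of degree $\kappa\,\mathrm{polylog}(d\kappa/\eta)$.

These polynomials may still have arbitrarily many variables. The next lemma removes the dependence on the latent dimension.

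**Lemma 4.4.** *Let $F:\mathbb R^n\to[0,e^H]$ have Gaussian mean $1$, where $H\ge1$, and let $D\ge H^2$ be an integer. Let $A$ be an $n\times D$ matrix with independent standard Gaussian entries, and let $\omega$ be uniform on $S^{D-1}$. Then*

$$\mathbb E_A\big(\mathbb E_\omega F(A\omega)-1\big)^2\le CH/\sqrt D .$$

*Proof.* For unit vectors $\omega,\omega'$, the vectors $A\omega$ and $A\omega'$ are standard Gaussian with correlation $r=\langle\omega,\omega'\rangle$. Since $\mathbb EF^{1+|r|}\le e^{H|r|}$, (G2) gives

$$\mathbb E_A[F(A\omega)F(A\omega')]\le e^{2H|r|}.$$

For independent uniform $\omega,\omega'$, the variable $\sqrt D\,r$ is subgaussian with a universal constant. The variance is therefore at most

$$\mathbb Ee^{2H|r|}-1\le\frac{2H}{\sqrt D}\,\mathbb E\Big[\sqrt D|r|\,e^{2\sqrt D|r|}\Big]\le\frac{CH}{\sqrt D}.\qquad∎$$

Appendix A combines these observations into a proof of Theorem 1.2.

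### 4.3 Margin analysis and optimality

Given a network $f$, define $\psi:\mathbb R^d\to\mathbb R^k$ by

$$\psi_i(x)=\min\big\{1,\ \max\{0,\ \mathcal M(f(x),i)/\gamma\}\big\}.\tag{7}$$

At each point, at most one coordinate of $\psi$ is nonzero, so $\|\psi\|\le1$. If $\mathcal M(f(x),y)>\gamma$, then $\psi(x)$ is the $y$-th basis vector. Moreover, $\nabla\psi_i=0$ almost everywhere on $\{\psi_i=0\}$, so

$$\mathrm{GC}(\psi,\mu)\le2\,\mathrm{GC}(f,\mu)/\gamma^2.\tag{8}$$

In Appendix B we deduce from (8) that $\psi(x)$ is close to a Lipschitz function of the latent variables. We then apply Theorem 1.2 in dimension $d+k$.

The lower bound, proved in Appendix C, hides the label in the sign of a random polynomial map of degree about $\kappa\log d$. At this degree the sign is still visible through the noise, but only to someone who knows the polynomial.

The lower bound also applies to estimation in total variation. Suppose each class could be estimated to error $0.1$ with probability $0.9$. Comparing the two estimated densities would then give a classifier of expected error at most $0.41+o(1)$, contrary to Theorem 1.3.

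## 5 Discussion and Conclusion

For noisy outputs of Lipschitz generators, geometric complexity yields a learning guarantee that does not depend on architecture. For fixed parameters, the sample complexity is quasi-polynomial in the dimension. Theorem 1.3 shows that this cost persists even when the geometric complexity is tiny, because the data distribution is unknown.

The results have three limits. First, the guarantee concerns a specific learning rule, since no such guarantee can hold for every network that fits the sample. Second, that rule searches a finite cover and is not computationally efficient. Cryptographic constructions of generators [8] suggest that efficient rules may not exist. Third, general Poincaré measures are covered only at the large noise levels of Corollary 4.3.

It remains open whether the exponent $\kappa\log^4d$ can be lowered to $\kappa\log^2d$. It is also open whether Theorem 1.2 extends to all smoothed measures that satisfy a logarithmic Sobolev inequality.

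## A Proof of Theorem 1.2

Normalize $\sigma=1$. We construct a cover of radius $22\eta$ whose size has logarithm at most $\exp(C\kappa\log^4B)$, where $B=d\kappa/\eta\ge2$. Replacing $\eta$ by $\eta/22$ then proves the theorem.

Choose an integer $1\le q\le C\log B$ with $10d^{1/4}2^{-q/2}\le\eta$, and put

$$b=\max(2B,q),\qquad\tau=b^{-C_1q}/5\ge B^{-Cq}.$$

**Recovering a law from its moments.** Let $\mathcal Q$ be the set of laws on $\mathbb R^d$ that satisfy $\mathrm{PI}(1/(5q+5))$ and have $\mathbb E\|X\|^2\le b^2$. Their vectors of moments of order at most $2q$ form a bounded subset of $\mathbb R^I$, where $I\le(d+1)^{2q}$. Fix finitely many members of $\mathcal Q$ whose moment vectors form a $\tau$-net of this subset.

For $v\in\mathbb R^I$, select the member whose moment vector is closest to $v$, breaking ties in a fixed order. Let $Q[v]$ be its convolution with $\mathsf N(0,I_d)$. If $\lambda\in\mathcal Q$ has moment vector within $2\tau$ of $v$, then that vector is within $5\tau$ of the selected one. Theorem 4.2 gives

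$$\mathrm{TV}\big(Q[v],\ \lambda*\mathsf N(0,I_d)\big)\le\eta.\tag{9}$$

The map $v\mapsto Q[v]$ does not depend on the generator.

**Conditional moments.** Let $\mu$ be the law of $g(z)+\xi$, and note that $\mathbb E\|g(z)\|^2\le2\kappa d$. Split $z$ as in (6). Let $\lambda_w$ be the law of $g(z)$ given $w$, let $\theta(w)\in\mathbb R^I$ be its moment vector, and put $\mu_w=\lambda_w*\mathsf N(0,I_d)$. Then $\mu=\mathbb E_w\mu_w$.

By (G3) and Hölder's inequality, for $|\beta|\le2q$,

$$\|g^\beta\|_{L^2}\le\big(\sqrt{\kappa d}+C\sqrt{\kappa q}\big)^{2q}.$$

The vector of all these monomials therefore has $L^2$ norm at most $B^{Cq}$, and $\theta$ is its image under $U_{\sqrt{1-t}}$. Let $\theta_K$ be the Hermite truncation of $\theta$ at degree $K$. By (G1),

$$\|\theta_K\|_{L^2}\le B^{Cq},\qquad\|\theta-\theta_K\|_{L^2}\le e^{-tK/2}B^{Cq}.$$

The last quantity is at most $\tau\sqrt\eta$ for a suitable

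$$K\le Cq\,t^{-1}\log B\le C\kappa\log^3B .$$

Call $w$ *bad* if $\lambda_w\notin\mathcal Q$ or $\|\theta(w)-\theta_K(w)\|>\tau$. Every $\lambda_w$ satisfies the Poincaré inequality required for $\mathcal Q$, and $b^2\ge2\kappa d/\eta$. Two applications of Markov's inequality show that $w$ is bad with probability at most $2\eta$.

**Reducing the latent dimension.** Put $R=\sqrt{3B}$ and $H=d\log(2R)+\log(1/\eta)$, and let $\mathcal T=\{x:\mu(x)\ge e^{-H}\}$. Since $\mathbb E_\mu\|x\|^2\le3\kappa d$,

$$\mu(\mathcal T^c)\le\mu(\|x\|>R)+(2R)^de^{-H}\le2\eta .$$

The densities $\mu_w$ are bounded by $1$. For $x\in\mathcal T$, the function $F_x(w)=\mu_w(x)/\mu(x)$ therefore has mean $1$ and takes values in $[0,e^H]$.

Take $D=\lceil CH^2/\eta^4\rceil\le B^C$. With $A$ and $\omega$ as in Lemma 4.4, put $\mu^A=\mathbb E_\omega\mu_{A\omega}$. The lemma gives $\mathbb E_A|\mu^A(x)-\mu(x)|\le\eta\,\mu(x)$ on $\mathcal T$. Elsewhere this expectation is at most $2\mu(x)$. Hence $\mathbb E_A\mathrm{TV}(\mu^A,\mu)\le3\eta$.

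For each fixed $\omega$, the vector $A\omega$ is standard Gaussian. By Markov's inequality, each of the following three bounds fails with probability at most $1/4$ over $A$:

$$\mathrm{TV}(\mu^A,\mu)\le12\eta,\qquad\mathbb P_\omega[A\omega\text{ is bad}]\le8\eta,\qquad\mathbb E_\omega\|\theta_K(A\omega)\|^2\le4\|\theta_K\|_{L^2}^2 .$$

Fix a matrix $A$ for which all three hold.

**The cover.** Let $V$ be the space of $\mathbb R^I$-valued polynomials of degree at most $K$ on $S^{D-1}$, with the $L^2$ norm. Its dimension is at most $I(D+1)^K$. The function $\omega\mapsto\theta_K(A\omega)$ lies in the ball of radius $B^{Cq}$ in $V$.

Fix a $\tau\sqrt\eta$-net of this ball. For each element $\Theta$ of the net, define

$$\mu^\Theta=\mathbb E_\omega Q[\Theta(\omega)].$$

This family of measures does not depend on $g$ or on its latent dimension. The logarithm of its size is at most

$$Cq\log B\cdot(d+1)^{2q}(D+1)^K\le\exp(C\kappa\log^4B).$$

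Choose $\Theta$ within $\tau\sqrt\eta$ of $\omega\mapsto\theta_K(A\omega)$. Outside a set of $\omega$ of measure at most $9\eta$, we have $\lambda_{A\omega}\in\mathcal Q$ and $\|\Theta(\omega)-\theta(A\omega)\|\le2\tau$. For these $\omega$, (9) gives $\mathrm{TV}(Q[\Theta(\omega)],\mu_{A\omega})\le\eta$. Thus $\mathrm{TV}(\mu^\Theta,\mu^A)\le10\eta$, and $\mathrm{TV}(\mu^\Theta,\mu)\le22\eta$. ∎

## B Proof of Theorem 1.1

Put $\sigma_0^2=\rho/(256\kappa)$. By the definition of $\kappa$,

$$\sigma_0\le\sigma,\qquad\sigma_0^2a/\gamma^2\le\varepsilon/256 .$$

**The set of classifiers.** For a law $P$ of a pair $(x,v)\in\mathbb R^d\times\mathbb R^k$, put $r_P(x)=\mathbb E_P[v/\sigma_0\mid x]$. Let $\mathcal A$ consist of the laws $P\in\mathcal G_M(d+k,3\rho,\sigma_0)$ such that

$$\|r_P\|\le1\quad\text{and}\quad\mathbb E_P\|v/\sigma_0\|^2\le k+1 .$$

Take an $\eta$-cover of $\mathcal A$ in total variation with centers in $\mathcal A$, where $\eta=c\varepsilon^2/k$. Apply Theorem 1.2 to each mixture component, and take an $\ell_1$-net of the mixture weights. This shows that $e^{\mathcal C}$ centers suffice.

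Let $\mathcal H$ consist of the classifiers $x\mapsto\arg\max_ir_{P'}(x)_i$, as $P'$ ranges over the centers. We show that for every admissible data law and every $f$ with $\mathrm{GC}(f,\mu)\le a$,

$$\min_{h\in\mathcal H}\mathbb P[h(x)\ne y]\le\mathcal R_\gamma(f)+\varepsilon.\tag{10}$$

**Appending the predictions to the generator.** Define $\psi$ by (7). Consider one component $\mu_j$ of $\mu$, with generator $g$. Write its samples as

$$x=G(\zeta)+\sigma_0\xi,\qquad G(z,z')=g(z)+\sqrt{\sigma^2-\sigma_0^2}\,z',$$

where $\zeta=(z,z')$ is standard Gaussian. The map $G$ is $\sqrt{2\rho}$-Lipschitz.

Let $\bar\psi(\zeta)=\mathbb E_\xi\psi(G(\zeta)+\sigma_0\xi)$. The Gaussian Poincaré inequality in $\xi$ gives

$$\mathbb E\|\psi(x)-\bar\psi(\zeta)\|^2\le\sigma_0^2\,\mathrm{GC}(\psi,\mu_j).$$

The chain rule and Jensen's inequality give $\mathbb E\|\nabla\bar\psi\|_F^2\le2\rho\,\mathrm{GC}(\psi,\mu_j)$.

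Put $t=\sigma_0^2/(2\rho)$ and $\Psi=U_{e^{-t}}\bar\psi$. Then $\|\Psi\|\le1$. By (G1), the Lipschitz constant of $\Psi$ is at most $(2t)^{-1/2}=\sqrt\rho/\sigma_0$. Since $(1-e^{-ti})^2\le ti$ for all $i\ge0$, (G1) also gives

$$\mathbb E\|\Psi-\bar\psi\|^2\le t\,\mathbb E\|\nabla\bar\psi\|_F^2\le\sigma_0^2\,\mathrm{GC}(\psi,\mu_j).$$

Perform this construction in every component and average over the components. Using (8), we obtain

$$\mathbb E\|\psi(x)-\Psi(\zeta)\|^2\le4\sigma_0^2\,\mathrm{GC}(\psi,\mu)\le\varepsilon/32.\tag{11}$$

Set $v=\sigma_0\Psi(\zeta)+\sigma_0\xi'$, where $\xi'$ is an independent standard Gaussian vector in $\mathbb R^k$. In each component, the generator $(G,\sigma_0\Psi)$ is $\sqrt{3\rho}$-Lipschitz, and its mean has squared norm at most $\rho d+\sigma_0^2$. The law $P$ of $(x,v)$ therefore belongs to $\mathcal A$.

Since $r_P(x)=\mathbb E[\Psi(\zeta)\mid x]$, Jensen's inequality and (11) give

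$$\mathbb E_\mu\|r_P-\psi\|^2\le\varepsilon/32.\tag{12}$$

**Passing to a center.** Let $P'$ be a center with $\mathrm{TV}(P,P')\le\eta$, and let $\mu'$ be its $x$-marginal. By the Cauchy–Schwarz inequality,

$$\int\|r_P\,\mu-r_{P'}\,\mu'\|\,dx\le\int\|v/\sigma_0\|\,|P-P'|\le2\sqrt{(k+1)\eta}.$$

Since $\|r_{P'}\|\le1$, it follows for small enough $c$ that

$$\mathbb E_\mu\|r_P-r_{P'}\|\le2\sqrt{(k+1)\eta}+2\eta\le\varepsilon/8.\tag{13}$$

By (12), (13) and Markov's inequality, both $\|r_P-\psi\|$ and $\|r_P-r_{P'}\|$ are less than $1/4$ outside a set of probability at most $\varepsilon$. Outside this set, if $\mathcal M(f(x),y)>\gamma$, then $r_{P'}(x)$ is at distance less than $1/2$ from the $y$-th basis vector. Its unique largest coordinate is then $y$. This proves (10).

**Empirical risk minimization.** By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the training and test errors of every $h\in\mathcal H$ differ by at most

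$$\sqrt{\frac{\mathcal C+\log(2/\delta)}{2m}} .$$

On this event, the error of $\hat h$ exceeds the left side of (10) by at most twice this amount. ∎

## C Proof of Theorem 1.3

Normalize $\sigma=1$, and put

$$n=\lfloor d/2\rfloor,\qquad L=\sqrt{\kappa/2},\qquad q=\lfloor L^2\log n/10\rfloor .$$

Then $q\to\infty$, and $q\le n^{1/20}$ for large $d$. All limits below are taken as $d\to\infty$, uniformly in $\kappa$. If $d$ is odd, the last coordinate is pure noise and is ignored.

**The two classes.** Let $T:(\mathbb R^n)^{\otimes q}\to\mathbb R^n$ have independent $\mathsf N(0,1/n)$ entries. Let $\|T\|$ be the supremum of $\|T(v_1\otimes\dots\otimes v_q)\|$ over unit vectors $v_i$.

Unit vectors satisfy $\|\bigotimes_iv_i-\bigotimes_iv_i'\|^2\le\sum_i\|v_i-v_i'\|^2$. The Sudakov–Fernique inequality therefore gives $\mathbb E\|T\|\le q+1$. By (G3), $\|T\|\le q+2$ with probability at least $1-e^{-n/2}$.

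Define

$$\pi(z)=\frac{z}{\max(\|z\|,\sqrt n/2)},\qquad\Phi(z)=T\pi(z)^{\otimes q}.$$

The map $\pi$ is $2/\sqrt n$-Lipschitz and takes values in the unit ball. When $\|T\|\le q+2$, the map $\Phi$ is bounded by $q+2$ and is $2q(q+2)/\sqrt n$-Lipschitz.

Let $y$ be uniform on $\{\pm1\}$, and set

$$x=(x',x'')=\big(Lz,\ y\,n^{1/4}\Phi(z)\big)+(\xi',\xi'').$$

When $\|T\|\le q+2$, each of the two generators has squared Lipschitz constant at most $\kappa/2+Cq^4n^{-1/2}\le\kappa$. Its mean has norm at most $n^{1/4}(q+2)\le\sqrt d$. Both classes then lie in $\mathcal G(d,\kappa,1)$.

**A network of small geometric complexity.** Let $f=(f_0,-f_0)$, where

$$f_0(x)=n^{-0.14}\langle x'',\Phi(x')\rangle .$$

Its margin is $2yf_0(x)$. When $\|T\|\le q+2$, we have $\mathbb E\|x''\|^2\le2n$, so

$$\kappa\,\mathrm{GC}(f,\mu)\le C\kappa q^4n^{-0.28}\le Cn^{-0.04}.$$

With probability $1-o(1)$, both $\pi(z)$ and $\pi(x')$ are unit vectors, and their inner product $r$ satisfies

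$$r\ge(1+L^{-2})^{-1/2}-n^{-1/3}\ge e^{-1/L^2}.$$

Condition on such $z$ and $x'$. Over the choice of $T$, the inner product $\langle\Phi(z),\Phi(x')\rangle$ has mean $r^q\ge n^{-0.1}$ and variance at most $2/n$. The term $\langle\xi'',\Phi(x')\rangle$ has mean zero and variance $1$. By Chebyshev's inequality,

$$y\langle x'',\Phi(x')\rangle\ge n^{0.15}/2$$

with probability $1-o(1)$ over $T$ and $(x,y)$. Hence $\mathbb E_T\mathcal R_1(f)=o(1)$.

Call $T$ *good* if $\|T\|\le q+2$ and $\mathcal R_1(f)\le0.01$. Then $T$ is good with probability $1-o(1)$. For large $d$, every good $T$ satisfies assertion 1.

**The label of a new point cannot be predicted.** Index the test point by $0$ and the training points by $1,\dots,m$, and put $v_i=z_i/\|z_i\|$. We give the learner the training labels, and also all the vectors $z_i$ and

$$W_i=\sqrt n\,y_i\,Tv_i^{\otimes q},\qquad0\le i\le m.$$

From these it can simulate its actual observations, so this can only help it.

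Condition on all the $z_i$ and $y_i$, including $y_0$. The $n$ coordinates of $(W_0,\dots,W_m)$ are then independent centered Gaussian vectors in $\mathbb R^{m+1}$, with covariance

$$\Sigma_{ij}=y_iy_j\langle v_i,v_j\rangle^q .$$

If $\|\Sigma-I\|_F\le1/2$, their joint relative entropy with respect to the standard Gaussian law is at most $\frac n2\|\Sigma-I\|_F^2$. By Pinsker's inequality, their total variation distance from that law is at most $\sqrt n\,\|\Sigma-I\|_F$. This bound holds trivially if $\|\Sigma-I\|_F>1/2$.

For $i\ne j$ we have $\mathbb E\langle v_i,v_j\rangle^{2q}\le(2q/n)^q$. The expected total variation distance is therefore at most

$$\sqrt n\,(m+1)(2q/n)^{q/2}\le(m+1)\,n^{1/2-0.45q}.$$

This is $o(1)$ when $m\le n^{q/4}$, and $n^{q/4}\ge\exp(c\kappa\log^2d)$.

If the $W_i$ are replaced by independent standard Gaussian vectors, then $y_0$ is independent of everything the learner sees. The error of any rule, averaged over $T$, is thus at least $1/2-o(1)$. Since $T$ is good with probability $1-o(1)$, some good $T$ gives expected error at least $0.49$. ∎
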